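# Asymptotic theory of minimal k-point random graphs over singular distributions

Claude

*Autonomous unpublished manuscript*

Abstract— **Let $\mathcal X_n$ be an i.i.d. sample from a distribution $P$ on $[0,1]^d$, fix $\alpha\in(0,1)$, and let $L_k$ be the least weight $\sum|e|^\gamma$ of a tree, or of a tour, through $k=\lfloor\alpha n\rfloor$ of the points. For singular $P$ the classical normalization gives the limit zero, and we ask for the true size of $L_k$. Suppose that $P$ is self-similar, satisfies the open set condition, has dimension $D>\gamma$, and is multifractal. We prove that $L_k$ is a.s. asymptotic to $\beta\,n^{1-\gamma/D}(\log n)^{-1/2}\exp\{\sigma z\sqrt{\log n}-(\eta+\frac12)z^2\}$, where $z$ is the Gaussian $\alpha$-quantile and $\sigma,\eta$ are explicit. The factor $\beta$ stays between positive constants. Under a nonlattice condition it is a constant independent of $\alpha$. For the same multifractal distributions, the optimal vertices are the $k$ points with smallest nearest neighbor distances, apart from $O(n/\sqrt{\log n})$ exceptions. For any $P$ whose local dimension exists a.e. and has a unique $\alpha$-quantile $D_\alpha>\gamma$, the growth exponent of $L_k$ is $1-\gamma/D_\alpha$.**

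## I. Introduction

Given $n$ points in $\mathbb R^d$, the minimal $k$-point graph problem asks for the $k$ of them that can be connected most cheaply, an edge $e$ having weight $|e|^\gamma$. Connection by a tree gives the $k$-MST of Ravi et al. [2], and connection by a tour gives the $k$-TSP.

For a random sample with density $f$ and $0<\gamma<d$, the graph through all the points has weight asymptotic to a constant times $n^{1-\gamma/d}\int f^{1-\gamma/d}$. This law originates with Beardwood, Halton and Hammersley [3] and Steele [4]. Hero and Michel [1] obtained its counterpart for a greedy $k$-point graph with $k=\lfloor\alpha n\rfloor$. They interpreted the weight as a trimmed Rényi entropy estimator and as a multivariate rank order statistic. Paths through a fraction of a uniform sample were later studied by Aldous and Krikun [5].

In Remark 2 of their Section IV, Hero and Michel observe that a $k$-point graph prefers the singular part of the distribution, so that their limit vanishes when this part has mass at least $\alpha$. This raises the question treated here. *How large is the minimal $k$-point graph over a singular distribution, and which points does it keep?*

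Earlier work on singular distributions concerns the untrimmed tree. Steele [4] suggested that its growth should measure dimension, and van de Weygaert, Jones and Martínez [6] used it experimentally for this purpose. Kozma, Lotker and Stupp [7] related worst-case weights to box dimension. The closest theorem is that of Schweinhart [8]: for a $D$-Ahlfors regular distribution and $\gamma<D$, the MST weight has order $n^{1-\gamma/D}$ with high probability. Ahlfors regularity excludes multifractal distributions. For a family of these, Cutler and Dawson [9] found a Gaussian limit for the logarithm of a single nearest neighbor distance.

Our principal results concern the exact $k$-MST and $k$-TSP, with $\alpha\in(0,1)$ fixed.

1. If the local dimension of $P$ exists a.e. and has a unique $\alpha$-quantile $D_\alpha>\gamma$, the weight is a.s. $n^{1-\gamma/D_\alpha+o(1)}$ (Theorem 1).
2. For a multifractal self-similar $P$ with the open set condition and dimension $D>\gamma$, we give an a.s. asymptotic equivalent of the weight (Theorem 2). It is explicit apart from one periodic factor, which is constant in the nonlattice case.
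3. Under the assumptions of item 2, the optimal graph selects points by nearest neighbor rank, with $O(n/\sqrt{\log n})$ exceptions (Theorem 3).

Section II collects estimates for minimal graphs, and Section III determines the growth exponent. The limit theorem is stated in Section IV, proved in Section V and illustrated in Section VI. Section VII treats the rank order property. The Appendix proves the renewal theorem that we need.

## II. Background

### A. Minimal k-point Graphs

Fix $\gamma>0$. For a finite family $F$ of points in $[0,1]^d$, let $L(F)$ be the minimum of $\sum|e|^\gamma$ over spanning trees of $F$ (MST case) or closed tours of $F$ (TSP case). A tour of two points uses its edge twice, and $L(F)=0$ if $|F|\le1$. Put
$$L_k(F)=\min\{L(S):S\subset F,\ |S|=k\}.$$
Let $x_1,x_2,\dots$ be i.i.d. with law $P$, and let $\mathcal X_n=\{x_1,\dots,x_n\}$. We write $\Pi_\rho$ for a Poisson process of intensity $\rho P$, and $\Phi,\varphi$ for the standard Gaussian distribution function and density. The positive constants $C,\delta$ may change from line to line and depend only on fixed parameters.

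### B. Patching and Covering

**Lemma 1:**

(a) $L_{\rm TSP}(F)\le CL_{\rm MST}(F)$.

(b) $L(F_1\cup\dots\cup F_j)\le\sum_i L(F_i)+Cj$ for disjoint families, and $L_k(F)\le L_{k'}(F)+C$ for $k\le k'$.

(c) Let $\Gamma$ be a disjoint union of trees with one marked vertex each (MST case), or of paths with both ends marked (TSP case). If $S$ is its vertex set and $E$ is the set of marked vertices, then $L(S)\le{\rm weight}(\Gamma)+CL(E)$.

*Proof of Lemma 1*

(a) We use Sekanina's construction [10]. Traverse the tree depth first. List a vertex of even depth at its first visit and a vertex of odd depth at its last. Consecutive listings are at most three steps apart, and each edge is traversed twice. Thus $C=2\cdot3^\gamma$ works.

(b) Every edge has weight at most $d^{\gamma/2}$. For the first bound, link the trees, or open the tours and concatenate them. For the second, remove leaves, or close up $k$ consecutive vertices of the tour.

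(c) For trees, add an MST of $E$. For $M$ paths, list the ends $y_1,\dots,y_{2M}$ along a minimal tour of $E$, listing a one-vertex path twice. Joining positions $2j-1$ and $2j$ for every $j$ closes the paths into cycles.

For $j=1,\dots,M-1$ in turn, interchange the ends in positions $2j$ and $2j+1$ if they lie on different cycles. Each interchange merges those cycles, so a single tour results. Its $j$th added edge has both ends among $y_{2j-2},\dots,y_{2j+1}$. The added weight is therefore at most $2\cdot3^\gamma L(E)$. □

**Lemma 2:** Suppose that $E$ is covered by $N_j$ sets of diameter at most $\sqrt d\,e^{-j/\gamma}$, for each $j=0,\dots,J$. Then
$$L(E)\le C\Big(e^{-J}|E|+\sum_{j=0}^Je^{-j}N_j\Big).$$

*Proof of Lemma 2*

Choose a representative from $E$ in each covering set that meets $E$. Connect the representatives of level $0$. Join each representative of level $j\ge1$ to that of a level $j-1$ set containing it, and join each point of $E$ to that of a level $J$ set containing it. This connected graph has the required weight. For tours, apply Lemma 1(a). □

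### C. Nearest Neighbor Scores

Let ${\rm nn}(x)$ be the distance from $x\in F$ to the rest of $F$, taken to be infinite if $|F|=1$. For $\lambda>0$ define
$$q_\lambda(x)=\min\{1,{\rm nn}(x)^\gamma/(2\lambda)\},\qquad Q_\lambda(F)=\sum_{x\in F}q_\lambda(x).$$
Every vertex of a connected graph on two or more points meets an edge. Hence
$$L(S)\ge\lambda\sum_{x\in S}q_\lambda(x)\qquad(S\subset F,\ |S|\ge2).\tag{1}$$
If $X$ has law $P$ and is independent of $\Pi_\rho$, Mecke's formula gives
$$\mathbb EQ_\lambda(\Pi_\rho)/\rho=\mathbb E\min\{1,{\rm dist}(X,\Pi_\rho)^\gamma/(2\lambda)\}.\tag{2}$$

**Lemma 3:** For every deterministic sequence $\lambda_n>0$, a.s. $Q_{\lambda_n}(\mathcal X_n)=\mathbb EQ_{\lambda_n}(\Pi_n)+O(n^{2/3})$.

*Proof of Lemma 3*

If inserting $x_0$ reduces the nearest neighbor distances of two points, those points subtend an angle greater than $\pi/3$ at $x_0$. An insertion therefore changes $Q_\lambda$ by at most a constant depending on $d$. It follows that the binomial and Poisson means differ by $O(\sqrt n)$. McDiarmid's inequality [11] bounds the probability of a deviation $n^{2/3}$ from the mean by $2e^{-\delta n^{1/3}}$, which is summable. □

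## III. Growth Exponent of Minimal k-point Graphs

The local dimension of $P$ at $x$ is $D(x)=\lim_{r\to0}\log P(B(x,r))/\log r$, when the limit exists.

**Theorem 1:** Suppose that $D(x)$ exists $P$-a.e. Let $\alpha\in(0,1)$ and $D_\alpha>\gamma$ satisfy
$$P\{D(x)\le D_\alpha-\epsilon\}<\alpha<P\{D(x)\le D_\alpha+\epsilon\}\quad\text{for all }\epsilon>0.$$
Then
$$\frac{\log L_{\lfloor\alpha n\rfloor}(\mathcal X_n)}{\log n}\to1-\frac{\gamma}{D_\alpha}\qquad(a.s.)$$

*Proof of Theorem 1*

Let $k=\lfloor\alpha n\rfloor$ and $D'>D_\alpha$. For small $\delta$, the set
$$A=\{x:P(B(x,r))\ge\delta r^{D'}\text{ for all }0<r\le1\}$$
has probability greater than $\alpha$, so it eventually contains $k$ sample points. Packing disjoint balls shows that $A$ can be covered by $Cr^{-D'}$ sets of diameter $r$. Lemma 2 with $J=\lfloor(\gamma/D')\log n\rfloor$ gives $L_k\le Cn^{1-\gamma/D'}$.

Now let $0<D''<D_\alpha$ and $\lambda=n^{-\gamma/D''}$. If $D(x)>D''$, then $nP(B(x,(2\lambda)^{1/\gamma}))\to0$. By (2) and Lemma 3, a.s.
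$$\liminf Q_\lambda(\mathcal X_n)/n\ge P\{D(x)>D''\}>1-\alpha.$$
By (1), eventually $L_k\ge\lambda(Q_\lambda-n+k)\ge\delta n^{1-\gamma/D''}$. Let $D'$ and $D''$ tend to $D_\alpha$. □

If $D(x)$ is a.e. equal to a constant $D>\gamma$, every $\alpha\in(0,1)$ thus yields a strongly consistent estimator of $D$. The local dimension is a.e. constant for all self-similar measures, with or without overlaps [12].

## IV. Limit Theorem for Self-Similar Distributions

Let $T_1,\dots,T_m$, $m\ge2$, be similitudes of $\mathbb R^d$ with ratios $r_i\in(0,1)$ and attractor $K\subset[0,1]^d$. Given positive probabilities $p_i$, let $P$ be the distribution satisfying $P=\sum_ip_iP\circ T_i^{-1}$ [13]. We assume the *open set condition*: for some nonempty open set $O$, the sets $T_iO$ are disjoint subsets of $O$.

Put $a_i=\log(1/p_i)$ and $b_i=\gamma\log(1/r_i)$, and let $(a,b)$ equal $(a_i,b_i)$ with probability $p_i$. Define
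$$H=\mathbb Ea,\qquad D=\frac{\sum_i p_i\log p_i}{\sum_i p_i\log r_i},\qquad\kappa=\frac\gamma D,\qquad\xi=b-\kappa a.$$
Here $D$ is the dimension of $P$, and $\mathbb E\xi=0$. We call $P$ *multifractal* if $p_i\ne r_i^D$ for some $i$, which means that $\xi\not\equiv0$. In that case set
$$\sigma=\sqrt{\frac{\mathbb E\xi^2}{H}},\qquad\eta=\frac{\mathbb E\xi^3}{6\,\mathbb E\xi^2}-\frac{\mathbb E[a\xi]}{2H}.\tag{3}$$
We call $P$ *nonlattice* if the vectors $(\log p_i,\log r_i)$ generate a dense subgroup of $\mathbb R^2$.

**Theorem 2:** Let $P$ be a multifractal self-similar distribution with the open set condition, let $0<\gamma<D$, and let $L$ be the MST or TSP weight. There is a uniformly continuous function $\beta$ on $\mathbb R^2$, bounded between positive constants and having every $(a_i,b_i)$ as a period, with the following property. For each $\alpha\in(0,1)$, put
$$z=\Phi^{-1}(\alpha),\qquad t_s=\kappa s-\sigma z\sqrt s+\eta z^2.$$
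Then
$$L_{\lfloor\alpha n\rfloor}(\mathcal X_n)\sim\beta(\log n,t_{\log n})\,\frac{n^{1-\gamma/D}}{\sqrt{\log n}}\exp\Big\{\sigma z\sqrt{\log n}-\big(\eta+\tfrac12\big)z^2\Big\}\qquad(a.s.)\tag{4}$$
If $P$ is nonlattice, $\beta$ is a constant.

We make several remarks before the proof.

1. The function $\beta$ does not depend on $\alpha$. In the nonlattice case the choice between trees and tours therefore affects just one number, and the ratio of the $k$-TSP weight to the $k$-MST weight has an a.s. limit independent of $\alpha$.
2. A multifractal $P$ is nonlattice exactly when the plane in $\mathbb R^m$ spanned by $(a_i)_i$ and $(b_i)_i$ contains no nonzero integer vector. For $m\ge3$ this holds for almost every choice of probabilities and ratios. It fails for $m=2$ and for equal ratios.
3. For $\alpha<\alpha'$, the ratio $L_{\lfloor\alpha'n\rfloor}/L_{\lfloor\alpha n\rfloor}$ tends to infinity. No fixed $\alpha$ gives the order $n^{1-\gamma/D}$ found in [8] for the full tree over an Ahlfors regular distribution. Even at $\alpha=1/2$ the weight is smaller by a factor of order $\sqrt{\log n}$.

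## V. Proof of Theorem 2

We replace the constraint $|S|=k$ by a penalty for each omitted point, as is done in approximation algorithms for the $k$-MST [14]. Lemmas 4–6 show that the mean penalized weight nearly solves a renewal equation in two variables, the logarithms of the sample size and of the penalty. The use of renewal equations for self-similar sets goes back to Lalley [15]. Lemma 7 expands the solution, and Lemma 8 restores the constraint.

Each random point is generated together with its address, an i.i.d. sequence of digits with law $(p_i)$. For a word $w=i_1\dots i_j$, let $T_w=T_{i_1}\circ\dots\circ T_{i_j}$ and $K_w=T_wK$. Write $p_w,r_w$ for the corresponding products and $a_w,b_w$ for the sums. The points of $F$ whose addresses begin with $w$ form $F_w$.

For $\tau\ge0$, let $W_\tau$ be the set of words at which $b_w$ first reaches $\tau$. The cells $K_w$, $w\in W_\tau$, have diameter at most $\sqrt d\,e^{-\tau/\gamma}$, and $\sum_{W_\tau}p_w=1$. Call a point *$(\tau,y)$-typical* if $|b_w-\kappa a_w|\le y$ for every prefix $w$ of its address of length at most $1+\tau/\min_ib_i$.

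**Lemma 4:**

(a) Each cell of $W_\tau$ is within distance $(2e^{-\tau})^{1/\gamma}$ of at most $C$ cells of $W_\tau$.

(b) The probability that a random point is within distance $r$ of some $K_j$, with $j$ different from its first digit, is at most $Cr^\delta$.

(c) A random point fails to be $(\tau,y)$-typical with probability at most $2e^{-\delta y^2/(1+\tau)}$. Every finite family $E$ of $(\tau,y)$-typical points satisfies
$$L(E)\le Ce^{-\tau}\big(|E|+e^{(\tau+y)/\kappa}\big).\tag{5}$$

*Proof of Lemma 4*

(a) Fix a ball in $O$. Its images under $T_w$, $w\in W_\tau$, are disjoint, have radii comparable to $e^{-\tau/\gamma}$, and lie within $Ce^{-\tau/\gamma}$ of their cells. Compare volumes.

(b) By Schief's theorem [16], $O$ can be chosen to meet $K$. Then $K_v\subset O$ for some nonempty word $v$. Suppose that an address begins with $wv$, where $w$ has first digit $i$. The point is at distance at least $\delta r_w$ from the complement of $T_wO\subset T_iO$. Since $K\subset\overline O$, this complement contains every $K_j$ with $j\neq i$. The probability that none of the first $l$ blocks of length $|v|$ after the first digit equals $v$ is $(1-p_v)^l$. Take $l$ to be a small multiple of $\log(1/r)$.

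(c) The first claim is the maximal form of Hoeffding's inequality for sums of copies of $\xi$. For $j\le\tau$, the prefix $w\in W_j$ of a typical point has $p_w\ge\delta e^{-(j+y)/\kappa}$. There are at most $Ce^{(j+y)/\kappa}$ such words. Apply Lemma 2 with $J=\lfloor\tau\rfloor$, using $\kappa<1$. □

From now on write
$$\rho=e^s,\qquad\lambda=e^{-t},\qquad u=t-\kappa s,$$
and define
$$M_\lambda(F)=\min_{S\subset F}\{L(S)+\lambda(|F|-|S|)\},$$
$$c(s,t)=\frac{\mathbb EM_\lambda(\Pi_\rho)}{\rho\lambda},\qquad\tilde c(s,t)=\frac{\mathbb EQ_\lambda(\Pi_\rho)}{\rho}.$$
Both $c$ and $\tilde c$ are continuous, take values in $[0,1]$, and are nondecreasing in $t$. By (1), treating $|S|\le1$ separately, $M_\lambda\ge\lambda(Q_\lambda-1)$. Thus
$$c\ge\tilde c-e^{-s}.\tag{6}$$
For $F=\Pi_\rho$, the family $F_w$ is the image under $T_w$ of a copy of $\Pi_{\rho p_w}$. Scaling gives
$$\mathbb EM_\lambda(F_w)=\rho\lambda\,p_w\,c(s-a_w,t-b_w).\tag{7}$$

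**Lemma 5:** For every $\epsilon>0$ there are $C,\delta>0$ such that $|c(s,t)-1_{\{u>0\}}|\le Ce^{-\delta s}$ whenever $s\ge1$ and $|u|\ge\epsilon s$. The same holds for $\tilde c$.

*Proof of Lemma 5*

We may assume $\epsilon<\kappa$. By monotonicity and (6), it suffices to bound $c$ at $u=-\epsilon s$ and $1-\tilde c$ at $u=\epsilon s$. Put $y=\epsilon s/2$.

For $u=-\epsilon s$, let $\tau=\kappa s-y$ and take $S$ to be the $(\tau,y)$-typical points. Lemma 4(c) gives $c\le Ce^{-\delta s}+Ce^{t-\tau}$, and $t-\tau=-\epsilon s/2$.

For $u=\epsilon s$, the prefix $w\in W_t$ of a $(t,y)$-typical point has $p_w\le e^{-(t-y)/\kappa}$. Write $w\sim w'$ when the cells of $w,w'\in W_t$ are within distance $(2\lambda)^{1/\gamma}$. By (2) and Lemma 4(a),(c),
$$1-\tilde c\le Ce^{-\delta s}+\rho\,e^{-(t-y)/\kappa}\sum_w\sum_{w'\sim w}p_{w'}\le Ce^{-\delta s}+Ce^{-\epsilon s/(2\kappa)}.\qquad□$$

**Lemma 6:** There are $\epsilon,C,\delta>0$ such that
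$$|c(s,t)-\mathbb Ec(s-a,t-b)|\le Ce^{-\delta s}\tag{8}$$
whenever $s\ge1$ and $|u|\le\epsilon s$. The same holds for $\tilde c$.

*Proof of Lemma 6*

For $\tilde c$, delete in (2) the Poisson points whose first digit differs from that of $X$. The expectation becomes $\mathbb E\tilde c(s-a,t-b)$. By Lemma 4(b) it changes by at most $C\lambda^\delta$, which suffices if $\epsilon<\kappa$.

For $c$, let $F=\Pi_\rho$ and $N=|F|$. Lemma 1(b) gives $M_\lambda(F)\le\sum_iM_\lambda(F_i)+C$. By (7), this proves one side of (8) when $\epsilon<1-\kappa$.

For the other side, set
$$\gamma'=\min(1,1/\gamma),\qquad\vartheta=\kappa\gamma'/4,\qquad\tau=(\kappa-\vartheta)s,\qquad y=\epsilon s.$$
Call a point *good* if it is $(\tau,y)$-typical and is at distance at least $e^{-\vartheta s}$ from each $K_j$ with $j$ different from its first digit. By Lemma 4, a point fails to be good with probability at most $Ce^{-\delta s}$.

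Let $\Gamma$ be a graph attaining $M_\lambda(F)$. It has at most $N$ edges, and comparison with $S=\emptyset$ shows that its weight is at most $\lambda N$. Its Euclidean length is therefore at most $CN\lambda^{\gamma'}$. This follows from Hölder's inequality if $\gamma\ge1$, and from $|e|\le C|e|^\gamma$ if $\gamma<1$.

Call an edge *crossing* if its ends have different first digits. If $\Gamma$ has none, then $\sum_iM_\lambda(F_i)\le M_\lambda(F)$. Otherwise delete the crossing edges and discard the components containing no good point. In the MST case, mark one good point in each remaining component. In the TSP case, shorten each remaining path to the stretch between its first and last good points, and mark these two points. No good point has been discarded.

Before shortening, each remaining component, together with one incident crossing edge, contains a path of length at least $e^{-\vartheta s}$. Any edge is used by at most two of these paths. Hence there are at most $CN\lambda^{\gamma'}e^{\vartheta s}$ marked points. Applying Lemma 1(c) and (5) within each $F_i$ gives
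$$\sum_iM_\lambda(F_i)-M_\lambda(F)\le\lambda\,\#\{\text{points not good}\}+Ce^{-\tau}\big(N\lambda^{\gamma'}e^{\vartheta s}+e^{(\tau+y)/\kappa}\big).$$
We have $t-\tau\le(\vartheta+\epsilon)s$ and $\gamma't\ge(4\vartheta-\epsilon)s$. The expectation of the right side, divided by $\rho\lambda$, is thus at most
$$Ce^{-\delta s}+Ce^{-2(\vartheta-\epsilon)s}+Ce^{[\vartheta+\epsilon-(\vartheta-\epsilon)/\kappa]s}.$$
Since $\kappa<1$, all exponents are negative for small $\epsilon$. □

**Lemma 7:** There is a bounded uniformly continuous function $h$, with periods $(a_i,b_i)$, such that with $x=u/(\sigma\sqrt s)$,
$$c(s,t)=\Phi(x)+\frac{\varphi(x)}{\sigma\sqrt s}\big[\eta(1-x^2)+h(s,t)\big]+o(s^{-1/2})\tag{9}$$
as $s\to\infty$, uniformly for $|u|\le s$. The same holds for $\tilde c$, with another function $\tilde h$.

*Proof of Lemma 7*

Use the coordinates $(s,u)$, in which the step $(a,b)$ becomes $V=(a,\xi)$. Let $G=G_0+G_1$, where
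$$G_0=\Phi(x),\qquad G_1=\frac{\eta(1-x^2)\varphi(x)}{\sigma\sqrt s}=-\eta\sigma^2s\,\partial_u^3G_0.$$
For $i+j\ge1$ we have $|\partial_s^i\partial_u^jG_0|\le Cs^{-i-j/2}e^{-\delta u^2/s}$. The derivatives of $G_1$ obey this bound with an extra factor $s^{-1/2}$. With $\mathcal H=H(\frac12\sigma^2\partial_u^2-\partial_s)$, Taylor's formula gives, for large $s$,
$$\mathbb EG(\cdot-V)-G=\mathcal HG_0+\mathcal HG_1+\mathbb E[a\xi]\,\partial_s\partial_uG_0-\tfrac16\mathbb E\xi^3\,\partial_u^3G_0+O(s^{-2}e^{-\delta u^2/s}).$$
Here $\mathcal HG_0=0$, $\mathcal HG_1=\eta\,\mathbb E\xi^2\,\partial_u^3G_0$, and $\partial_s\partial_uG_0=\frac12\sigma^2\partial_u^3G_0$. The explicit terms cancel by (3).

Choose a continuous $\chi:\mathbb R^2\to[0,1]$ that equals $1$ when $s\ge2$ and $|u|\le s$, and vanishes when $s\le1$ or $|u|\ge2s$. Put
$$f=\chi\,(c-G),\qquad g=f-\mathbb Ef(\cdot-V).$$
The function $g$ is continuous and vanishes unless $s\ge1$ and $|u|\le2s+C$.

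Take $\epsilon<1/2$ as in Lemma 6 and let $s$ be large. For $|u|\le\epsilon s$, that lemma and the Taylor estimate give $|g|\le Ce^{-\delta s}+Cs^{-2}e^{-\delta u^2/s}$. For $|u|>\epsilon s$, every value of $f$ occurring in $g$ is $O(e^{-\delta s})$ by Lemma 5. Consequently
$$|g(s,u)|\le C(1+|s|+u^2)^{-2}\quad\text{on }\mathbb R^2.\tag{10}$$

Let $V^{(1)},V^{(2)},\dots$ be independent copies of $V$. Since $f=0$ for $s\le1$ and $\min_i a_i>0$, iteration gives
$$f=Ug,\qquad Ug(Y):=\sum_{j\ge0}\mathbb Eg(Y-V^{(1)}-\dots-V^{(j)}).\tag{11}$$
Lemma 9 in the Appendix now yields (9). □

Define
$$B(s,t)=\sup_{v\in\mathbb R}e^{-v}\big(v+\eta+h(s,t+v)\big).\tag{12}$$
If $|\eta+h|\le h_0$, then $e^{-1-h_0}\le B\le e^{-1+h_0}$. Fix $v_0$ so large that the expression being maximized is at most $\frac12e^{-1-h_0}$ whenever $|v|\ge v_0$. The supremum is attained in $(-v_0,v_0)$. Hence $B$ is uniformly continuous, and it inherits the periods of $h$.

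**Lemma 8:** Fix $\alpha\in(0,1)$ and put $\ell_s=\rho\,e^{-t_s}\varphi(z)/(\sigma\sqrt s)$. Almost surely, as $s\to\infty$ through the values $\sqrt l$, $l\in\mathbb N$,
$$L_k(\Pi_\rho)/\ell_s-B(s,t_s)\to0,$$
uniformly over integers $k$ with $|k/\rho-\alpha|\le2/s$.

*Proof of Lemma 8*

Let $F=\Pi_\rho$, $N=|F|$, $j=\lfloor\epsilon's\rfloor$, and
$$\overline M_\lambda=\sum_{|w|=j}M_\lambda(F_w).$$
Choose $\epsilon'>0$ so small that $m^j\le\rho^{(1-\kappa)/2}$ and that $j$ backward steps, started where $|u|\le\epsilon s/2$, stay in the region of Lemma 6 with first coordinate at least $s/2$.

Fix $v$ and take $t=t_s+v$, so that $\rho\lambda=\rho^{1-\kappa+o(1)}$. Iterating (8) and using (7) gives
$$\mathbb E\overline M_\lambda/(\rho\lambda)=c(s,t)+O(e^{-\delta s}).$$
The summands of $\overline M_\lambda$ are independent and lie in $[0,\lambda|F_w|]$. Therefore
$${\rm Var}\big(\overline M_\lambda/(\rho\lambda)\big)\le\rho^{-2}\sum_w\mathbb E|F_w|^2\le(\max_ip_i)^j+\rho^{-1}\le Ce^{-\delta s}.$$
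By Lemma 1(b), the variable $\overline M_\lambda+Cm^j-M_\lambda(F)$ is nonnegative. Its mean is $O(\rho\lambda e^{-\delta s})$. The inequalities of Chebyshev and Markov now show that, outside an event of probability $Ce^{-\delta s}$,
$$\Big|\frac{\overline M_\lambda}{\rho\lambda}-c\Big|+\Big|\frac{M_\lambda(F)}{\rho\lambda}-c\Big|+\Big|\frac N\rho-1\Big|+\frac{\max_w|F_w|}\rho\le Ce^{-\delta s}.\tag{13}$$
These probabilities are summable along $s=\sqrt l$. Almost surely, for every rational $v$, (13) holds for all large $l$.

Still with $\lambda=e^{-t_s-v}$, put
$$\Delta(v)=\frac{M_\lambda(F)-\lambda(N-k)}{\ell_s},\qquad\overline\Delta(v)=\frac{\overline M_\lambda-\lambda(N-k)}{\ell_s}.$$
At $t=t_s+v$ we have $x=-z+(\eta z^2+v)/(\sigma\sqrt s)$, so (9) becomes
$$c(s,t)=1-\alpha+\frac{\varphi(z)}{\sigma\sqrt s}\big[v+\eta+h(s,t_s+v)+o(1)\big].$$
Thus, for rational $v$, both $e^v\Delta(v)$ and $e^v\overline\Delta(v)$ equal $v+\eta+h(s,t_s+v)+o(1)$, uniformly in $k$. Both are nondecreasing in $v$, and $h$ is uniformly continuous. The approximation is therefore uniform on $[-v_0,v_0]$.

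Since $M_\lambda(F)\le L_k(F)+\lambda(N-k)$, we have $L_k(F)/\ell_s\ge\Delta(v)$ for all $v$. This gives the lower bound.

For the upper bound, the choice of $v_0$ ensures that for large $s$ the maximum of $\overline\Delta$ on $[-v_0,v_0]$ is attained at an interior point $v^*$. Its value is $B(s,t_s)+o(1)$. The function
$$\lambda\mapsto\overline M_\lambda-\lambda(N-k)=\min_{(S_w\subset F_w)}\Big\{\sum_wL(S_w)+\lambda\Big(k-\sum_w|S_w|\Big)\Big\}$$
is a minimum of finitely many affine functions, and it has a local maximum at $\lambda^*=e^{-t_s-v^*}$. So one minimizing family at $\lambda^*$ has $\sum_w|S_w|\le k$, and one has $\sum_w|S_w|\ge k$.

Pass from the first family to the second one word at a time. Every intermediate family is minimizing, because the minimum separates over $w$. One of them satisfies $k\le\sum_w|S_w|\le k+\max_w|F_w|$. For this family, Lemma 1(b) gives
$$L_k(F)\le\sum_wL(S_w)+Cm^j\le\ell_s\overline\Delta(v^*)+\lambda^*\max_w|F_w|+Cm^j.$$
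The last two terms are $o(\ell_s)$, by (13) and the choice of $j$. □

*Proof of Theorem 2*

Realize $\Pi_\rho$ as $\mathcal X_{N(\rho)}$, where $N(\cdot)$ is an independent unit rate Poisson counting process. Let $\rho_l=e^{\sqrt l}$. Then $\rho_{l+1}-\rho_l\sim\rho_l/(2\sqrt l)$, whereas $N(\rho_l)-\rho_l=O(\rho_l^{2/3})$ a.s. Hence, for large $l$ and $\rho_l\le n<\rho_{l+1}$, we have $\Pi_{\rho_{l-1}}\subset\mathcal X_n\subset\Pi_{\rho_{l+2}}$. With $k=\lfloor\alpha n\rfloor$,
$$L_k(\Pi_{\rho_{l+2}})\le L_k(\mathcal X_n)\le L_k(\Pi_{\rho_{l-1}}).$$
Lemma 8 applies to both bounds, whose values of $s$ are within $O(1/\log n)$ of $\log n$. By uniform continuity of $B$,
$$L_k(\mathcal X_n)\sim B(s,t_s)\,\ell_s,\qquad s=\log n.\tag{14}$$
This is (4) with $\beta=B/(\sigma\sqrt{2\pi})$. In the nonlattice case $\beta$ is continuous and has a dense group of periods, so it is constant. □

## VI. Examples

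First divide $[0,1]^d$ into $2^d$ equal cubes, give them positive masses $p_i$ that are not all equal, and repeat in every subcube. The resulting distribution has full support and dimension $D=H/\log2$. Put $N=(\log n)/H$. Since $\xi=-\kappa(a-H)$, Theorem 2 gives, for $\gamma<D$,
$$\log\frac{L_{\lfloor\alpha n\rfloor}(\mathcal X_n)}n=-\frac\gamma D\Big(NH-\sqrt{N\,{\rm Var}(a)}\;\Phi^{-1}(\alpha)\Big)-\frac12\log N+O(1)\qquad(a.s.)$$
The three terms have the form of Strassen's expansion for fixed-length source coding [17]. They also parallel the expansion of smooth Rényi entropy by Sakai and Tan [18], a discrete relative of the trimmed entropy in [1].

Next let $P=(1-\epsilon)P_0+\epsilon P_1$, where $P_0$ has a.e. constant local dimension $D>\gamma$ and the local dimension of $P_1$ exists $P_1$-a.e. By differentiation of measures, $P$ and $P_i$ have the same local dimension $P_i$-a.e. If $\epsilon<\alpha<1-\epsilon$, Theorem 1 gives the exponent $1-\gamma/D$. With $\alpha=1/2$, the dimension estimator thus tolerates any such contamination of mass less than one half.

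## VII. Rank Order Property

Hero and Michel [1] ask whether the vertices of the exact minimal graph can be nearly separated from the other points by a fixed partition. For multifractal self-similar distributions, nearest neighbor ranks provide such a separation.

**Theorem 3:** Under the assumptions of Theorem 2, fix $\alpha\in(0,1)$ and let $k=\lfloor\alpha n\rfloor$. Let $\mathcal X^*_{n,k}$ be any set attaining $L_k(\mathcal X_n)$, and let $\mathcal R_{n,k}$ consist of $k$ sample points with smallest nearest neighbor distances. Then
$$|\mathcal X^*_{n,k}\,\triangle\,\mathcal R_{n,k}|=O\big(n/\sqrt{\log n}\big)\qquad(a.s.)$$

*Proof of Theorem 3*

Let $s=\log n$ and $\lambda=e^{-t_s}$. Lemma 7 gives $\tilde c(s,t_s)=1-\alpha+O(s^{-1/2})$. By Lemma 3,
$$\sum_{x\in\mathcal X_n}(1-q_\lambda(x))=k+O(n/\sqrt s).$$
By the definition of $\mathcal R_{n,k}$, followed by (1) and (14),
$$\sum_{x\in\mathcal R_{n,k}}q_\lambda(x)\le\sum_{x\in\mathcal X^*_{n,k}}q_\lambda(x)\le L_k(\mathcal X_n)/\lambda=O(n/\sqrt s).$$
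Summing $1=(1-q_\lambda)+q_\lambda$ over the union of the two sets shows that it has at most $k+O(n/\sqrt s)$ points. Each set has exactly $k$. □

In particular, the $k$-MST and the $k$-TSP use asymptotically the same points, for every $\gamma\in(0,D)$. The theorem does not assert that $\mathcal R_{n,k}$ has asymptotically minimal weight.

## VIII. Conclusion

For multifractal self-similar distributions with the open set condition and $\gamma<D$, the exact minimal $k$-point graph obeys a strong law whose dependence on the trimming fraction is governed by a Gaussian quantile. Its vertex set is asymptotically determined by nearest neighbor ranks. We have not evaluated $\beta$, nor decided in which lattice cases it is nonconstant.

## IX. Appendix

The following is a form of the multidimensional renewal theorem; see Stam [19]. We include a proof because we need all lattice types and the decay condition (10). The step $V=(a,\xi)$ takes the values $V_i=(a_i,b_i-\kappa a_i)$, and $U$ is defined in (11).

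**Lemma 9:** Let $g$ be continuous and satisfy (10). There is a bounded uniformly continuous function $h$, with periods $V_i$, such that
$$\sigma\sqrt s\,Ug(s,u)-\varphi\Big(\frac u{\sigma\sqrt s}\Big)h(s,u)\to0$$
as $s\to\infty$, uniformly in $u\in\mathbb R$.

*Proof of Lemma 9*

Suppose first that $\hat g(\theta)=\int e^{-\mathrm i\theta\cdot Y}g(Y)\,dY$ is smooth and compactly supported. Let $\psi(\theta)=\mathbb Ee^{-\mathrm i\theta\cdot V}$. The $V_i$ span $\mathbb R^2$, since $\mathbb EV=(H,0)$ and $\xi\not\equiv0$. Thus
$$Z=\{\theta:\psi(\theta)=1\}=\{\theta:\theta\cdot V_i\in2\pi\mathbb Z\text{ for all }i\}$$
is a discrete group of periods of $\psi$. The analytic implicit function theorem gives, near the origin,
$$1-\psi(\theta)=\big(\mathrm i\theta_1+\Lambda(\theta_2)\big)R(\theta),$$
where $R$ and $\Lambda$ are analytic, $R(0)=H$, and $\Lambda(\theta_2)=\frac12\sigma^2\theta_2^2+O(\theta_2^3)$. In particular $|1-\psi|\ge\delta(|\theta_1|+\theta_2^2)$ there, so $1/(1-\psi)$ is locally integrable. Since $|1-r\psi|\ge r|1-\psi|$ for $0<r<1$, Abel summation gives
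$$Ug(Y)=\frac1{(2\pi)^2}\int\frac{e^{\mathrm i\theta\cdot Y}\hat g(\theta)}{1-\psi(\theta)}\,d\theta,\qquad Y=(s,u).$$

Let $\chi$ be a smooth cutoff equal to $1$ near the origin, with support so small that $R\ne0$ and ${\rm Re}\,\Lambda\ge\sigma^2\theta_2^2/4$ on it. Split off from the integral the finitely many nonzero pieces localized by $\chi(\theta-\theta^*)$, $\theta^*\in Z$. What remains is the transform of a smooth compactly supported function, and is $O(1/s)$ uniformly in $u$.

For a given $\theta^*$, put
$$J(v,\theta_2)=\frac1{2\pi}\int e^{\mathrm i\theta_1v}\,\frac{\hat g(\theta^*+\theta)\chi(\theta)}{R(\theta)}\,d\theta_1.$$
This function has bounded support in $\theta_2$ and satisfies $|J|\le C(1+|v|)^{-3}$ and $\int J(v,0)\,dv=\hat g(\theta^*)/H$. For $\theta_2\ne0$ we have $(\mathrm i\theta_1+\Lambda)^{-1}=\int_0^\infty e^{-\tau(\mathrm i\theta_1+\Lambda)}d\tau$. The piece at $\theta^*$ therefore equals
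$$\frac{e^{\mathrm i\theta^*\cdot Y}}{2\pi}\int e^{\mathrm i\theta_2u}\int_{-\infty}^sJ(v,\theta_2)\,e^{-(s-v)\Lambda(\theta_2)}\,dv\,d\theta_2.$$
The range $v>s/2$ contributes $O(s^{-2})$. In the remaining range substitute $\theta_2=\zeta/\sqrt s$. The inner integrand tends to $J(v,0)e^{-\sigma^2\zeta^2/2}$ and is dominated by $C(1+|v|)^{-3}e^{-\sigma^2\zeta^2/8}$, so it converges in $L^1(dv\,d\zeta)$. This proves the lemma for such $g$, uniformly in $u$, with
$$h(Y)=H^{-1}\sum_{\theta^*\in Z}\hat g(\theta^*)e^{\mathrm i\theta^*\cdot Y}.$$

Apply this case to a nonnegative $g$ that is at least $1$ on $[-1,1]^2$. It shows that the expected number of visits of the random walk to a unit square centered at $(s,u)$ is at most $C(1+|s|)^{-1/2}$ for large $s$. For the remaining $s$ the same bound follows from $\min_i a_i>0$. Let $\omega(s,u)=(1+|s|+u^2)^{-7/4}$. Summing over unit squares gives, for $s\ge1$,
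$$U\omega(s,u)\le C\sum_{j\in\mathbb Z}(1+|j|)^{-5/4}(1+|s-j|)^{-1/2}\le Cs^{-1/2}.\tag{15}$$

Now let $g$ be any continuous function satisfying (10). Then $g/\omega$ vanishes at infinity. Functions with smooth compactly supported transforms are dense in the Schwartz space, so there are such functions $g_l$ with $|g-g_l|\le\omega/l$. Let $h_l$ be the associated trigonometric polynomials.

For any $Y$, the points $Y+\sum_i\lfloor Np_i\rfloor V_i$ have bounded second coordinate, and their first coordinate tends to infinity with $N$. Each $h_l$ equals $h_l(Y)$ at all these points. Passing to the limit along them and using (15) gives
$$|h_l(Y)-h_{l'}(Y)|\le C(1/l+1/l').$$
Hence $h_l$ converges uniformly to a bounded uniformly continuous function $h$ with periods $V_i$. By (15), $\sqrt s\,|Ug-Ug_l|\le C/l$ for $s\ge1$. Letting $s\to\infty$ and then $l\to\infty$ completes the proof. □
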